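# Sample-efficient Adaptive Data Analysis under Small Venn Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiclass calibration algorithm of Bairaktari and Nguyen estimates the probabilities of adaptively chosen groups at almost the non-adaptive cost, because it never splits a group. We ask how much adaptively chosen groups may overlap before this fails, and we find the exact threshold. Suppose that any $j$ of $m$ adaptively chosen sets divide the domain into at most $\phi(j)$ regions. A number of samples independent of $m$ and of the domain suffices if and only if $\phi(j)<1+j+\binom j2$ for some $j$. For $\phi(j)=O(j^2)$ there are only two behaviors. Below the threshold, $\tilde O(1/\alpha^2)$ samples give accuracy $\alpha$, as if the sets were fixed in advance. At or above it, constant accuracy takes $\tilde\Theta(m^{1/3})$ samples.

## 1 Introduction

Calibrating a predictor is an adaptive process. An algorithm estimates label frequencies on a group of inputs, corrects its predictions, and uses the corrections to form the next group. Later groups depend on earlier estimates, so reusing one sample can lead to overfitting. Adaptive data analysis [7] studies this problem in general. Over an unrestricted domain, estimating the probabilities of $m$ adaptively chosen sets to within $\alpha$ takes $\tilde\Theta(\sqrt m/\alpha+1/\alpha^2)$ samples [10, 15]. For sets fixed in advance, $\tilde O(1/\alpha^2)$ samples suffice.

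Bairaktari and Nguyen [1] avoid this cost in their algorithm for $\ell_p$ calibration. It forms groups by merging, so any two are nested or disjoint, and they show that adaptivity then costs only logarithmic factors. This raises a question: *how much can adaptively chosen groups overlap before adaptivity stops being free?*

We measure overlap by the number of nonempty regions in a Venn diagram. Any $j$ sets that are pairwise nested or disjoint have at most $j+1$ regions. If groups may also be split, but each is a union of at most $c$ intervals of a common score, there are at most $2cj+1$ regions. Arbitrary sets can have $2^j$ regions, while halfplanes have at most
$$L(j)=1+j+\binom j2 .$$

We assume such a bound only for the sets that are actually queried. No class of sets is fixed in advance, so uniform convergence does not apply. The score in the interval example, for instance, need only exist in hindsight and may depend on all the answers. We look for mechanisms with two properties:

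1. Their sample size does not depend on the domain.
2. They know nothing about the structure of the queries beyond the bound on the number of regions.

**Theorem 1** (Informal version of Theorem 5). *Suppose that any $j$ of $m$ adaptively chosen sets have at most $\phi(j)$ regions. The sample complexity is bounded independently of $m$ if and only if $\phi(j)<L(j)$ for some $j$. Moreover, for $\phi(j)=O(j^2)$:*

1. *if $\phi(j)<L(j)$ for some $j$, then $\tilde O(1/\alpha^2)$ samples suffice, and*
2. *otherwise, $\tilde\Theta(m^{1/3})$ samples are necessary and sufficient for constant $\alpha\le 1/5$.*

Triples of queries already show three different rates. The first two rows below are new, and the last is the unrestricted case [2, 15].

| Any three queries have at most | Samples for constant accuracy |
|---|---|
| 6 regions | $O(1)$ |
| 7 regions | $\tilde\Theta(m^{1/3})$ |
| 8 regions | $\tilde\Theta(m^{1/2})$ |

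The threshold is not determined by VC dimension. Unions of $c$ intervals have VC dimension $2c$ and are free for every fixed $c$. Our lower bound uses upper halfplanes, which have VC dimension 2.

### 1.1 Our techniques

If a query does not cut a region, the mechanism can read off the query's value there without using data. If the query cuts the region but nearly all the mass lies on one side, naming that side reveals nothing about the sample. Information leaks only when a query cuts every significant region and also splits the mass of one of them. Each such query adds a significant region, so the $j$-th one cuts at least $j$ regions. After $j$ of them there are at least $1+(1+2+\dots+j)=L(j)$ regions. This is the source of the threshold.

The resulting mechanism is exponential in $1/\alpha$, so we use it only at constant accuracy, on many small cells in parallel. About $1/\alpha$ queries suffice to build cells that approximate every other query. These queries create about $1/\alpha^2$ cells, so we can afford a polylogarithmic number of samples per cell. Cells too light to receive samples are pooled and handled again. We pool them by the power-of-two merging rule of [1], and the pooled mass halves at each level.

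For the lower bound, the analyst traces the sample using thresholds over a list of users. Each threshold is hidden by one bit of each user's secret key, and the next query exposes that bit. Exposing old bits keeps the Venn diagram small. In fact, the queries become halfplanes whose slopes shrink geometrically.

For the matching upper bound, the mechanism builds cells from about $m^{1/3}$ queries, including a random subset of them, and adds Gaussian noise. A sample point matters only when it disagrees with the majority of its cell. This happens about $m^{2/3}$ times, and each occurrence leaks about $m^{-2/3}$ bits.

### 1.2 Related work

The closest work is [1], which treats disjoint events by differential privacy and extends this to merged groups. The best general bounds are due to Gribelyuk et al. [10], who obtain $\tilde O(\sqrt m/\alpha+1/\alpha^2)$ and, on a finite domain $\mathcal X$, $\tilde O(\sqrt{\log|\mathcal X|}/\alpha^2)$. We apply their second bound to small auxiliary domains.

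Nikolov and Tang [14] also give a guarantee in terms of the realized queries. They use $\tilde O(\gamma_2/\alpha^2)$ samples, where $\gamma_2$ is the factorization norm of the query matrix and the notation hides powers of $\log|\mathcal X|$. Our hard instance has $\gamma_2=O(\log^2m)$, so this dependence on the domain cannot be removed. Other restrictions that have been studied include limits on the analyst's dynamics [16] and limits on how many queries involve each data point [8, 12].

Several of our ingredients come from earlier work. Our gates are a non-private form of the BetweenThresholds algorithm of Bun, Steinke and Ullman [6], and the principle that predictable replies leak little underlies the Ladder [4]. Merging structures of equal rank goes back to Bentley and Saxe [3]. The lower bound combines the threshold code of Boneh and Shaw [5] with the interactive removal of accused users [9, 11, 15]. The idea that each query exposes the secret of the previous one comes from the prefix queries of [6]. The new point there is that the whole attack fits inside a line arrangement.

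## 2 Preliminaries

Let $D$ be an unknown distribution on a finite domain $\mathcal X$, and let $D_C$ denote $D$ conditioned on a set $C$. We identify sets with their indicator functions.

A mechanism receives $n$ independent samples from $D$. In each round $t\le m$, an analyst presents a set $Q_t\subseteq\mathcal X$ and the mechanism returns a number $a_t$. As usual, the analyst sees the earlier answers and may know $D$. The mechanism is *$(\alpha,\delta)$-accurate* if, with probability at least $1-\delta$, we have $|a_t-D(Q_t)|\le\alpha$ for all $t$. We do not restrict running time. The notation $\tilde O$ hides powers of $\log(2m/(\alpha\delta))$.

The *atoms* of a list of sets are the nonempty regions of its Venn diagram. A set $Q$ *cuts* $A$ if both $A\cap Q$ and $A\setminus Q$ are nonempty. Appending $Q$ to a list increases the number of atoms by the number of atoms that $Q$ cuts. Note that $L(0)=1$ and $L(j+1)=L(j)+j+1$.

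Besides standard inequalities, we use the following two results.

**Lemma 2** ([10, Theorem 1.5]). *On a known finite domain $\mathcal U$, there is a mechanism that estimates the means of $T$ adaptively chosen functions $\mathcal U\to[0,1]$, all within $\alpha$ with probability at least $1-\delta$. It uses $\sqrt{\log|\mathcal U|}\,\alpha^{-2}\,\mathrm{polylog}(2T/(\alpha\delta))$ samples.*

**Lemma 3** ([13]). *Fix a family of sets of VC dimension at most $v$. With $O((v+\log(2/\delta))/\eta^2)$ samples, all empirical frequencies are within $\eta$ of the true probabilities with probability at least $1-\delta$.*

Our mechanisms consist of subroutines with independent samples. To any one subroutine, the analyst and the rest of the mechanism together form another analyst, so the guarantees combine by a union bound. If a budget on samples or subroutines would be exceeded, the mechanism gives up and answers 0 from then on. The proofs show that this does not happen while the subroutines are accurate.

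## 3 Adaptive Queries under Small Venn Diagrams

**Definition 4.** An analyst is *$\phi$-bounded* if, for every sequence of answers and every $j\ge1$, any $j$ of its queries have at most $\phi(j)$ atoms. Let $n_\phi(m,\alpha,\delta)$ be the least $n$ such that every finite domain has a mechanism with $n$ samples that is $(\alpha,\delta)$-accurate for every $D$ and every $\phi$-bounded analyst asking at most $m$ queries.

**Theorem 5.** *Fix $\phi$, and let $\alpha,\delta\in(0,1)$. The implicit constants below depend only on $\phi$, $K$ and $d$.*

1. *If $\phi(r)<L(r)$ for some $r$, then $n_\phi(m,\alpha,\delta)\le2^{O(1/\alpha)}\log(2/\delta)$ for all $m$.*
2. *If in addition $\phi(j)\le Kj^d$ for all $j$, where $K\ge1$ and $d\ge2$, then $n_\phi(m,\alpha,\delta)=\tilde O(\alpha^{-d})$.*
3. *If $\phi(j)\ge L(j)$ for all $j$, then $n_\phi(m,\alpha,1/3)>\lfloor m^{1/3}\rfloor/(1000\alpha)$ for all $m\ge8$ and $\alpha\le1/5$.*
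4. *If $\phi(j)\le Kj^2$ for all $j$, then $n_\phi(m,\alpha,1/3)=\tilde O(m^{1/3}\alpha^{-7})$.*

For $d=2$, part 2 is optimal up to logarithmic factors, since one nontrivial query already needs $\Omega(1/\alpha^2)$ samples. The table in the introduction follows from Sauer's lemma: if no three queries have eight atoms, then any $j$ queries have at most $L(j)$ atoms.

The theorem extends the estimation step of [1] from merged groups to all groups below the threshold with $\phi(j)=O(j^2)$.

**Corollary 6.** *Let $\phi$ satisfy the assumptions of part 2 with $d=2$, and let $(x,y)$ be drawn from a distribution on $\mathcal X\times[k]$. Suppose that a $\phi$-bounded analyst chooses groups $S_1,\dots,S_m\subseteq\mathcal X$. Then $\tilde O(1/\alpha^2)$ samples, independently of $k$, suffice to report $\mathbb P[x\in S_t]$ and all $k$ values $\mathbb P[x\in S_t,\,y=i]$ in every round, within $\alpha$ with probability at least $1-\delta$.*

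Subsection 3.1 develops the estimation tools, and Subsections 3.2 to 3.5 treat the four parts of Theorem 5 in order. The proofs appear in the Appendix.

### 3.1 Correctness of Estimates

A *gate* for a distribution $P$ with accuracy $\eta$ holds a sample from $P$, with empirical distribution $\hat P$. It repeatedly receives a set $E$ and thresholds $a,b$ with $b-a\ge2\eta$. It replies Low if $\hat P(E)<a$ and High if $\hat P(E)>b$. Otherwise it replies Middle and is never used again. The gate is *accurate* if $|\hat P(E)-P(E)|\le\eta$ for every set it receives.

A *monitor* with tolerance $\epsilon$ holds a sample from $D$. When it receives a set of empirical frequency above $2\epsilon$, it raises an alarm and replaces its sample with a fresh one.

**Lemma 7.** *Each of the following holds with probability at least $1-\delta$.*

1. *A gate that is used at most $T$ times is accurate, given $O(\log(2T/\delta)/\eta^2)$ samples.*
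2. *A gate whose sets have VC dimension at most $v$ for every sequence of replies is accurate, given $O((v+\log(2/\delta))/\eta^2)$ samples.*
3. *For a monitor that is used at most $T$ times, with samples of size $O(\log(2T/\delta)/\epsilon)$, every set causing an alarm has mass at least $\epsilon$ and every other set has mass at most $3\epsilon$.*

A *draw on $C$ at rate $s$* returns a $\mathrm{Poisson}(sD(C))$ number of independent samples from $D_C$, independently of the past. The next lemma is a Poissonized form of the sample pools of [1]. It lets us analyze mechanisms as if draws were available on demand.

**Lemma 8.** *Adaptively chosen draws at rate $s$ can be simulated from $O(sH+\log(2/\delta))$ samples of $D$, with failure probability $\delta$, as long as no point lies in more than $H$ of the requested sets.*

**Lemma 9.** *Suppose that at most $J$ sets $C_1,C_2,\dots$ are announced adaptively, and that no point lies in more than $H$ of them. Between announcements, at most $m$ sums $\sum_i\beta_iD(C_i)$ over the announced sets are requested, with adaptively chosen $\beta_i\in[-1,1]$. All of these sums can be estimated within $\alpha$, with probability at least $1-\delta$, from $\alpha^{-2}\,\mathrm{poly}(H,\log(2Jm/(\alpha\delta)))$ samples.*

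Our last tool is a *tracker*, which maintains a partition of a set $W$ under at most $m$ refinements. It has parameters $\eta\le1/100$, $\mu\in(0,1)$ and $u\in\mathbb N$.

To *register* a set $C$, the tracker makes a draw on $C$ and lets $w_C$ be the number of returned points divided by $s$. If $w_C<2\mu$, then $C$ is *light* and is never refined. Otherwise $C$ is an *anchor*, and it starts with the *live cell* $A=C$. The drawn points supply a gate for $D_C$ with accuracy $\eta$, together with $u\lceil w_C/\mu\rceil$ *spare* points that the tracker never examines. The tracker starts by registering $W$.

To *refine by $Q$*, the tracker does the following for each live cell $A$ cut by $Q$, using the gate of its anchor $C$.

1. Submit $A\cap Q$ with thresholds $(0.4,0.6)$. On High let $A'=A\cap Q$, and on Low let $A'=A\setminus Q$.
2. If $A'$ is defined, submit $C\setminus A'$ with thresholds $(2\eta,1)$. On Low, make $A'$ the live cell of $C$ and register $A\setminus A'$.
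3. In every other case, register both $A\cap Q$ and $A\setminus Q$. The anchor $C$ then has no live cell.

We call the sets registered in these steps *children* of $C$. The live cells and light sets always partition $W$, and a live cell equals its anchor minus that anchor's children.

**Lemma 10.** *Let $h\ge2+\ln(1/\mu)/\eta$. For a suitable rate $s=O\big((u+\eta^{-2}\log\frac{mh}{\mu\delta})/\mu\big)$, the following hold at all times with probability at least $1-\delta$.*

1. *Light sets have mass at most $4\mu$. Anchors satisfy $D(C)\ge\mu$ and $|w_C-D(C)|\le\eta D(C)$.*
2. *A live cell $A$ with anchor $C$ satisfies $D(A)\ge(1-3\eta)D(C)$.*
3. *Every point lies in at most $h$ registered sets.*

### 3.2 Accuracy with a Bounded Number of Samples

Assume that $\phi(r)<L(r)$. Set $\eta=\alpha/(10\cdot2^r)$, $\gamma=\eta4^{-r}$ and $\xi=\eta\gamma$.

The mechanism is a tree of nodes. Each node has a region $W$ and a list of queries, which is initially empty. The root has region $\mathcal X$. The *cells* of a node are the nonempty intersections of $W$ with the atoms of its list.

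Each new cell $A$ receives, from fresh samples, an estimate $p_A$ of $D(A)$ with accuracy $\xi$ and a gate for $D$ with accuracy $\eta$. It also has a child node with region $W\setminus A$, created on first use. When the list has length $j$, a cell is *marked* if $p_A\ge\eta4^{-j}$.

> **Algorithm 1: Answering $Q$ at a node**
>
> 1. If some marked cell $A$ is not cut by $Q$, return $p_A\,\mathbb I[A\subseteq Q]$ plus the answer of the child of $A$.
> 2. Otherwise, for each cell with $p_A\ge8\eta$, submit $A\cap Q$ to its gate with thresholds $(3\eta,\,p_A-3\eta)$.
> 3. If no reply is Middle, return the sum of $p_A$ over the cells with reply High.
> 4. Otherwise append $Q$ to the list and replace all cells by the new ones. Return the sum of $p_A$ over the new cells contained in $Q$.

**Lemma 11.** *If all estimates and gates are accurate, then every list has fewer than $r$ queries, at most $2^{r(2+1/\gamma)}$ cells are created, and every answer of the root is within $\alpha$. Consequently, part 1 of Theorem 5 holds.*

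### 3.3 Accuracy at the Non-adaptive Rate

Assume also that $\phi(j)\le Kj^d$. Set
$$\Lambda=\Big\lceil\log_2\frac{16m}{\alpha\delta}\Big\rceil,\qquad \epsilon=\frac{\alpha}{16\Lambda^2},\qquad h=c\Lambda,\qquad \mu=\frac{(\epsilon/h)^d}{8K\Lambda}.$$
Since $\ln(1/\mu)=O(\Lambda+\log c)$, we can choose the constant $c$ so that $h\ge2+100\ln(1/\mu)$.

A *block* $B$ consists of a region $W_B$, a level, a rank, and a tracker on $W_B$ with $\eta=1/100$. The block *holds* its live cells. If $W_B$ itself is light, the block is *dormant* and holds $W_B$. Initially there is one active block, with region $\mathcal X$, level 0 and rank 0.

Each anchor $C$ uses $u=O(\Lambda)$ spare points to run its own copy of Algorithm 1 for $D_C$ with accuracy $1/10$. The mechanism also has one monitor with tolerance $\epsilon$. Every registered set is announced to the procedure of Lemma 9, which is run with accuracy $\alpha/2$.

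> **Algorithm 2: One round, on query $Q$**
>
> 1. For each active block $B$ that is not dormant:
>    - Give each live cell the bit 1 if its anchor's estimate of $D_C(Q)$ is at least $1/2$, and the bit 0 otherwise.
>    - Let $E_B$ be the set of points held by $B$ at which $Q$ differs from the bit of their cell.
>    - Submit $E_B$ to the monitor. On an alarm, refine the tracker of $B$ by $Q$.
> 2. Form a set $\hat Q$ as follows. From each unrefined block, take the live cells with bit 1. From each refined block, take the live cells and new light sets contained in $Q$. Answer with the estimate of $D(\hat Q)$ given by Lemma 9.
> 3. For each level $\ell$, take the union of the light sets that its blocks produced in step 1. If this union is nonempty, make it the region of a new block of level $\ell+1$ and rank 0. If $\ell+1=\Lambda$, *abandon* it instead.
> 4. While two active blocks have equal level and rank, replace them by a new block of that level and the next rank. Its region is the union of what they hold.

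The next lemma is where the bound $\phi(j)\le Kj^d$ enters.

**Lemma 12.** *Assume that all subroutines are accurate. Then the set of points that ever reach level $\ell$ has mass at most $2^{-\ell}$, where level $\Lambda$ means abandoned. Moreover, there are at most $2\Lambda h/\epsilon$ alarms, and every point lies in at most $\Lambda^2h$ registered sets.*

**Lemma 13.** *Algorithm 2 is $(\alpha,\delta)$-accurate with $\tilde O(\alpha^{-d})$ samples.*

### 3.4 A Lower Bound at the Threshold

Let $M=\lfloor m^{1/3}\rfloor\ge2$ and $N=M-1$. The domain is $\{*\}\cup([N]\times\{0,1\}^{M^3})$. Each *user* $i\in[N]$ has an independent, uniformly random key $y^i\in\{0,1\}^{M^3}$. The distribution $D$ gives mass $5\alpha/N$ to each point $(i,y^i)$ and the remaining mass to $*$.

A *frozen* point keeps the same membership bit in all later queries. Initially only $*$ is frozen, at 0, and every user is active with score 0.

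> **Algorithm 3: The analyst, in round $t=1,\dots,M^3$**
>
> 1. Choose $\theta_t$ uniformly from $\{0,\dots,N\}$.
> 2. For each unfrozen point $(i,y)$, set $Q_t(i,y)=\mathbb I[i\le\theta_t]\oplus y_t\oplus y^i_t$. If $y_t\ne y^i_t$, freeze the point at this value.
> 3. Receive $a_t$. For every user $i$, define $\Delta_{t,i}=\mathbb I[a_t>\alpha]\,(\mathbb I[\theta_t=i]-\mathbb I[\theta_t=i-1])$, and add it to the score of $i$ if $i$ is active.
> 4. If the score of a user reaches $10M$, deactivate that user and freeze its unfrozen points at 0.

**Lemma 14.** *For every sequence of answers there is a map $\psi:\mathcal X\to\mathbb R^2$ such that each $Q_t$ is the preimage of an upper halfplane. In particular, the analyst is $L$-bounded.*

**Lemma 15.** *A mechanism with $n\le M/(1000\alpha)$ samples answers all of these queries within $\alpha$ with probability at most $0.36$.*

Averaging over the keys gives a fixed distribution and analyst for which the same bound holds. This proves part 3.

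### 3.5 A Matching Upper Bound

Assume only that $\phi(j)\le Kj^2$. For a small constant $c>0$ depending on $K$, set
$$\kappa=\lceil m^{1/3}\rceil,\qquad \eta=\frac\alpha{100},\qquad \Lambda=\ln\frac{200m}\alpha,\qquad \sigma=\frac\eta{\sqrt{2\Lambda}},\qquad \mu=\frac{c\,\eta^4}{\kappa\Lambda^2},$$
$$h=2+\frac{\ln(1/\mu)}\eta,\qquad \tau=\frac\eta{200h},\qquad u=\Big\lceil\frac8{\eta^2}\ln\frac{12m}\tau\Big\rceil,\qquad K'=101^2K.$$
We have $\tau=\Omega(\eta^2/(\Lambda+\log\frac1c))$ and $\sqrt u/\sigma=O((\Lambda+\log\frac1c)/\eta^2)$. Hence, for sufficiently small $c$,
$$4\mu K'\kappa\le\eta\qquad\text{and}\qquad \mu\kappa\sqrt u/\sigma\le\tau/3.\tag{1}$$

The mechanism keeps a list of *retained* queries and one tracker on $\mathcal X$, with failure probability $\tau/(3m)$. At the start, and after each retention, it opens a fresh copy of Lemma 2 with accuracy $\eta$. The domain of this copy is the set of atoms of the retained queries.

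The spare points of each anchor $C$ are divided into $\lceil w_C/\mu\rceil$ *panels* of $u$ points. The panels share the weight $w_C$ equally, so each has weight at most $\mu$.

> **Algorithm 4: One round, on query $Q$**
>
> 1. Toss a coin with heads probability $\kappa/m$. If it shows heads, or if $Q$ cuts more than $K'\kappa$ current atoms, retain $Q$ and refine the tracker by $Q$.
> 2. Use the current copy of Lemma 2 to estimate the total mass of the atoms contained both in $Q$ and in a light set.
> 3. For each panel whose anchor has a live cell $A$, consider the panel's points in $A$. Its *value* is the fraction of these that lie in $Q$, or 0 if there are none.
> 4. Return the estimate from step 2, plus the weighted sum of the values, plus independent $\mathcal N(0,\sigma^2)$ noise.

A panel *fails* if, in some execution of step 3, it has no point in $A$ or its value differs from $D_A(Q)$ by more than $\eta$. We number the panels in order of creation.

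**Lemma 16.** *For every $g$, the probability that panel $g$ is created and fails is at most $\tau$.*

**Lemma 17.** *Algorithm 4 is $(\alpha,1/3)$-accurate with $\tilde O(m^{1/3}\alpha^{-7})$ samples.*

Lemmas 11, 13, 14, 15 and 17 together establish Theorem 5.

## 4 Conclusion

Adaptively merged groups are one case of a wider phenomenon. A bound on Venn diagrams makes the sample complexity independent of the number of queries exactly when it excludes some line arrangement. For quadratic bounds, the cost at that point jumps from the non-adaptive rate to $\tilde\Theta(m^{1/3})$.

Three questions remain open. We have not determined the dependence on $\alpha$ at the threshold, nor the exponent of $m$ when $\phi\ge L$ grows faster than quadratically. Our mechanisms also test whether a query cuts a cell, which can be computationally hard, and we do not know whether efficient mechanisms have the same threshold.

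## A Proofs from Subsection 3.1

**Proof of Lemma 7.** Fix all randomness other than the gate's sample. Consider a reference run in which the reply is Low if $P(E)\le(a+b)/2$ and High otherwise. The sets submitted in this run do not depend on the sample. With probability $1-\delta$, all of them satisfy $|\hat P(E)-P(E)|\le\eta$. This follows from Hoeffding's inequality in part 1 and from Lemma 3 in part 2.

Assume this event, and suppose that the real run has agreed with the reference run so far. A real reply Low implies $P(E)<a+\eta\le(a+b)/2$. A real reply High implies $P(E)>b-\eta\ge(a+b)/2$. So the runs agree until the first reply Middle. Every set received in the real run, including the last, is therefore a set of the reference run.

For part 3, consider one of the monitor's samples. The sets tested on it form a prefix of the sequence that would be submitted if it never raised an alarm, and this sequence is independent of the sample. If the sample has size $n'$, Chernoff bounds show that each set violates the claim with probability at most $e^{-n'\epsilon/6}$. Take a union bound over at most $T$ samples and $T$ sets for each. ∎

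**Proof of Lemma 8.** Take a $\mathrm{Poisson}(sH)$ number of samples from $D$. This number is $O(sH+\log(2/\delta))$ except with probability $\delta$. Assign each sample to one of $H$ pools uniformly at random. The numbers $N_{x,i}$ of copies of $x$ in pool $i$ are then independent $\mathrm{Poisson}(sD(x))$ variables.

To answer a draw on $C$, take for each $x\in C$ the first unused variable $N_{x,i}$ and output that many copies of $x$. Put the output in random order. The choice of variables depends on the array only through variables used earlier. Thus, conditionally on the past, the output has the law of a draw. ∎

**Proof of Lemma 9.** Let $\theta=\alpha/(3+3\log_2J)$, and let $s=H\theta^{-2}\,\mathrm{polylog}(2HJm/(\alpha\delta))$ be sufficiently large. Consider a dyadic interval $I\subseteq[J]$ and put $\rho=\sum_{i\in I}D(C_i)\le H$.

When the last set of $I$ is announced, make a draw on $C_i$ for each $i\in I$, and record only the index $i$ of each returned point. Write the total number of records as $s\hat\rho$. This number is $\mathrm{Poisson}(s\rho)$, so $|\hat\rho-\rho|\le\theta$ except with probability $\delta/(8J)$. Given their number, the shuffled records are independent samples from the distribution $i\mapsto D(C_i)/\rho$ on $I$.

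If $\hat\rho\le\theta$, estimate every sum over $I$ by 0, with error at most $2\theta$. Otherwise run Lemma 2 on the records, with accuracy $\theta/\hat\rho$ and failure probability $\delta/(8J)$. It needs $(\hat\rho/\theta)^2$ records up to logarithmic factors. This is at most $s\hat\rho$ because $\hat\rho\le H+1$. If it returns $a$ for the function $i\mapsto(1+\beta_i)/2$, then $\hat\rho(2a-1)$ is within $3\theta$ of $\sum_{i\in I}\beta_iD(C_i)$.

At any time, the announced indices form a disjoint union of at most $1+\log_2J$ complete dyadic intervals. The total error is therefore at most $\alpha$. There are at most $2J$ intervals, so all estimates are accurate with probability $1-\delta/2$. Each point lies in at most $H(1+\log_2J)$ requested sets, and Lemma 8 gives the sample bound. ∎

**Proof of Lemma 10.** Let $J=1+2mh/\mu$. An anchor has $sw_C\ge2s\mu$ points, which suffices for its gate and its spare points. Each gate is used at most $2m$ times. By Poisson tail bounds and Lemma 7, with probability $1-\delta$ the first $J$ registered sets satisfy
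$$|w_C-D(C)|\le\eta\max(D(C),\mu),$$
and their gates are accurate. Assume this event. Part 1 follows for these sets from the threshold $2\mu$.

A proper subset $A'$ of $C$ becomes its live cell only after a reply Low in step 2. That reply implies $D_C(C\setminus A')\le3\eta$, which proves part 2.

Next we show that every child $C'$ of $C$ has $D_C(C')\le1-\eta$. If the first reply is Middle, then both parts of $A$ have $D_C$-mass at most $0.6+\eta$. Otherwise $D_C(A\setminus A')\le0.4+\eta$. In this case $A'$ is registered only if the second reply is Middle, and then $D_C(C\setminus A')\ge\eta$.

The registered sets containing a given point form a chain of children. All but the last are anchors and have mass at least $\mu$. So the chain has length at most $2+\ln(1/\mu)/\eta$, which proves part 3.

It follows that there are at most $h/\mu$ anchors. Each gains at most two children per refinement, so the number of registered sets never exceeds $J$. ∎

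## B Proofs from Subsection 3.2

**Proof of Lemma 11.** *Length of the lists.* We show by induction that a list of length $j\ge1$ has at least $L(j)$ atoms and that its node has at least $j+1$ marked cells. Since $\phi(r)<L(r)$, this implies that no list reaches length $r$.

Suppose that $Q$ is appended to a list of length $j\le r-1$. The node has at least $j+1$ marked cells. For $j=0$ this holds because some cell has $p_A\ge8\eta$. Step 1 did not apply, so $Q$ cuts every marked cell. These cells lie in distinct atoms of the list, and hence the new list has at least $L(j)+j+1=L(j+1)$ atoms.

The heavier part of a marked cell $A$ receives an estimate of at least
$$\frac{p_A-\xi}2-\xi\ \ge\ \frac{\eta4^{-j}}2-\frac{3\xi}2\ \ge\ \eta4^{-j-1},$$
where we used $3\xi/2\le\gamma\le\eta4^{-j-1}$. So every marked cell has a marked part.

For a cell with reply Middle, we have $2\eta\le D(A\cap Q)\le p_A-2\eta$. Both of its parts then have mass at least $\eta$, and both are marked. This gives at least $j+2$ marked cells and completes the induction.

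*Number of cells.* A node creates at most $\sum_{j<r}2^j<2^r$ cells. A marked cell has mass at least $4\gamma-\xi\ge\gamma$, so each call to a child reduces the mass of the region by at least $\gamma$. The tree therefore has depth at most $1/\gamma$, and at most $J=2^{r(2+1/\gamma)}$ cells are created.

*Error.* A query passes through step 1 at most $1/\gamma$ times. Each pass contributes error at most $\xi$, for a total of $\eta$. At the last node, each cell contributes error at most $9\eta$:

- a cell with $p_A<8\eta$ has mass at most $9\eta$;
- a reply Low gives $D(A\cap Q)\le4\eta$;
- a reply High gives $p_A-4\eta\le D(A\cap Q)\le p_A+\xi$;
- in step 4, each new cell contributes at most $\xi$.

The total error is at most $\eta+9\eta2^r\le\alpha$.

*Samples.* If the queries shattered $2^r$ points, some $r$ of them would have $2^r\ge L(r)$ atoms. So they have VC dimension less than $2^r$, whatever the answers. The same holds for their intersections with a fixed cell, which are the sets that its gate receives.

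By Hoeffding's inequality and part 2 of Lemma 7, $O(\xi^{-2}(2^r+\log(2J/\delta)))$ samples per cell make the first $J$ estimates and gates accurate with probability $1-\delta$. On that event no further cell is created. For fixed $r$, the total is $2^{O(1/\alpha)}\log(2/\delta)$. ∎

## C Proofs from Subsection 3.3

**Proof of Lemma 12.** Each level receives at most $m$ blocks of rank 0, and a block of rank $i$ descends from $2^i$ of them. So all ranks are less than $\Lambda$. Over time, the level of a point never decreases, and within a level its rank increases with each new block. A point therefore lies in the regions of at most $\Lambda$ blocks per level. By Lemma 10, it lies in at most $\Lambda^2h$ registered sets.

Let $q_B$ be the number of refinements of a block $B$. Consider one of them, and a live cell $A$ with anchor $C$. The estimate of $D_C(Q)$ has error at most $0.1$, so $D_C(A\cap E_B)\le0.6$. By part 2 of Lemma 10, the set $A\cap E_B$ cannot be the live cell of $C$, either before or after the refinement. It equals $A\cap Q$ or $A\setminus Q$, so it is registered if it is nonempty.

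Thus every point of $E_B$ enters a newly registered set. This happens at most $h$ times to each point of $W_B$, and $D(E_B)\ge\epsilon$ at every alarm. Hence
$$q_B\le h\,D(W_B)/\epsilon.\tag{2}$$

Any two light sets that leave $B$ are separated by one of its $q_B$ refining queries. Their number is therefore at most $Kq_B^d$. By (2), their total mass is at most
$$4\mu K\big(h\,D(W_B)/\epsilon\big)^d\le\frac{D(W_B)}{2\Lambda}.$$

Let $X_\ell$ be the set of points that ever reach level $\ell$. The blocks of level $\ell$ satisfy $\sum_BD(W_B)\le\Lambda D(X_\ell)$. It follows that $D(X_{\ell+1})\le D(X_\ell)/2$, and so $D(X_\ell)\le2^{-\ell}$. Summing over all levels gives $\sum_BD(W_B)\le2\Lambda$. By (2), there are at most $2\Lambda h/\epsilon$ alarms. ∎

**Proof of Lemma 13.** Assume that all subroutines are accurate. At the start of a round there are at most $\Lambda^2$ active blocks. The sets they hold, together with the abandoned points, partition $\mathcal X$.

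The sets $Q$ and $\hat Q$ agree on the points that were held by a refined block. They differ on mass at most $4\mu\le\epsilon$ in a dormant block, and on mass at most $3\epsilon$ in a block with no alarm. Therefore
$$D(Q\triangle\hat Q)\le3\epsilon\Lambda^2+2^{-\Lambda}\le\alpha/4.$$

The set $\hat Q$ is a disjoint union of live cells and light sets. The mass of a live cell is that of its anchor minus those of the anchor's children, and each registered set has at most one parent. So $D(\hat Q)=\sum_C\beta_CD(C)$ with known coefficients $\beta_C\in\{-1,0,1\}$. Lemma 9 applies with $H=\Lambda^2h$, and the answer has error at most $3\alpha/4$.

There are at most $2m\Lambda$ blocks. Each has at most $h/\mu$ anchors and $1+2mh/\mu$ registered sets. The number of subroutines is thus $2^{O(\Lambda)}$, and a failure probability of $\delta2^{-O(\Lambda)}$ for each suffices. By Lemma 11, $u=O(\Lambda)$ spare points per anchor achieve this.

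All trackers use the same rate $s=O(\Lambda/\mu)$. By Lemma 8, their draws need $O(\Lambda^3h/\mu)=\tilde O(\alpha^{-d})$ samples in total. The monitor needs $O(\Lambda/\epsilon)$ samples per alarm, hence $\tilde O(\alpha^{-2})$ in total. Lemma 9 needs another $\tilde O(\alpha^{-2})$. ∎

**Proof of Corollary 6.** One copy of Algorithm 2 estimates $\mathbb P[x\in S_t]$. Take $n=\tilde O(1/\alpha^2)$ further samples, and let $\hat p_i$ be the empirical frequency of label $i$. Singletons have VC dimension 1, so Lemma 3 gives $|\hat p_i-\mathbb P[y=i]|\le\alpha/2$ for all $i$.

For a class with $\hat p_i\le\alpha/2$, report 0. Fewer than $2/\alpha$ classes remain. Given the labels, the features in each class are independent samples from that class's conditional distribution. Run Algorithm 2 on them with accuracy $\alpha/(2\hat p_i)$ and failure probability $\alpha\delta/6$, and multiply its answers by $\hat p_i$. This needs $\hat p_i^2\,\tilde O(1/\alpha^2)\le n\hat p_i$ samples and gives error at most $\alpha$. ∎

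## D Proofs from Subsection 3.4

**Proof of Lemma 14.** Every point $x$ has a user index $i$, a time $t_0\in[M^3+1]$ and a bit $v$ such that
$$Q_t(x)=\mathbb I[t<t_0]\,\mathbb I[i\le\theta_t]+v\,\mathbb I[t\ge t_0].\tag{3}$$
For $x=*$, take $i=1$, $t_0=1$ and $v=0$. With $R=2M$, define
$$\psi(x)=\big(i,\ (2v-1)R^{1-2t_0}\big),\qquad \Pi_t=\{(z_1,z_2):z_2>R^{-2t}(z_1-\theta_t-\tfrac12)\}.$$
Note that $1/2\le|i-\theta_t-1/2|<M$.

If $t<t_0$, the second coordinate of $\psi(x)$ has absolute value at most $R^{-2t-1}<R^{-2t}/2$. Then $\psi(x)\in\Pi_t$ exactly when $i\le\theta_t$. If $t\ge t_0$, its absolute value is at least $R^{1-2t}>MR^{-2t}$. Then $\psi(x)\in\Pi_t$ exactly when $v=1$.

Thus $Q_t=\psi^{-1}(\Pi_t)$. No image point lies on a boundary line, and $j$ lines divide the plane into at most $L(j)$ regions. ∎

Equation (3) also gives the bound $\gamma_2=O(\log^2m)$ quoted in Subsection 1.2. Threshold matrices with at most $m$ rows have $\gamma_2=O(\log m)$. The norm $\gamma_2$ is subadditive, and it is submultiplicative under entrywise products.

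**Proof of Lemma 15.** Let $S$ be the set of users that appear in the sample, so that $\mathbb E|S|\le5\alpha n\le M/200$. Let $U_t$ be the set of users active in round $t$. Let $\mathcal F_t$ be generated by the sample, the mechanism's coins, $\theta_1,\dots,\theta_t$, and the first $t$ bits of every key.

Given $\mathcal F_{t-1}$, the set $Q_t$ is determined by the bits $\mathbb I[i\le\theta_t]\oplus y^i_t$ for $i\in U_t$. For users outside $S$, these bits are independent and uniform, whatever the value of $\theta_t$. So if $i\notin S\cap U_t$, the answer $a_t$ has the same conditional law for $\theta_t=i$ as for $\theta_t=i-1$. Hence
$$\mathbb E[\Delta_{t,i}\mid\mathcal F_{t-1}]=0\qquad\text{for }i\notin S\cap U_t.\tag{4}$$

*Few users are deactivated.* The score of a user outside $S$ is a martingale whose final variance is at most $M^3\cdot2/M$. By Kolmogorov's maximal inequality, it reaches $10M$ with probability at most $1/50$. The expected number of deactivated users is therefore at most $M/200+N/50\le0.03N$. So more than half of the users are deactivated with probability at most $0.06$.

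*Accurate answers raise the scores.* Let $T$ be the first round in which the answer has error above $\alpha$, or after which more than half of the users are inactive. Put $T=M^3$ if there is no such round. Since
$$D(Q_t)=5\alpha\,|\{i\in U_t:i\le\theta_t\}|/N,$$
the time $T$ is a stopping time. By telescoping,
$$\sum_{i=1}^N\Delta_{t,i}=\mathbb I[a_t>\alpha]\,(\mathbb I[\theta_t=N]-\mathbb I[\theta_t=0]).$$

For $t<T$, the choice $\theta_t=N$ forces $a_t\ge5\alpha/2-\alpha>\alpha$, and the choice $\theta_t=0$ forces $a_t\le\alpha$. The sum then equals $\mathbb I[\theta_t=N]$. For $t=T$ it is at least $\mathbb I[\theta_t=N]-1$. Therefore
$$\mathbb E\sum_{t\le T}\sum_{i=1}^N\Delta_{t,i}\ \ge\ \frac{\mathbb E[T]}M-1.$$

By (4), the left side is the expected total score of the users in $S$ at time $T$. No score exceeds $10M$, so this is at most $10M\,\mathbb E|S|\le M^2/20$. Thus $\mathbb E[T]\le M^3/20+M$, and
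$$\mathbb P[T=M^3]\le\frac1{20}+\frac1{M^2}\le0.3.$$

If all answers are accurate, then either $T=M^3$ or more than half of the users are deactivated. This has probability at most $0.3+0.06$. ∎

## E Proofs from Subsection 3.5

**Proof of Lemma 16.** We work with ideal draws, so the tracker does not depend on the spare points except through the queries it is given. Let $C$ be the anchor of panel $g$, and let $A$ be its current live cell. Define the majority bit
$$b=\mathbb I[D(A\cap Q)\ge D(A\setminus Q)].$$
Consider a reference experiment in which the value of panel $g$ is replaced by $b$ in step 4.

*Failure in the reference experiment.* Here the points of the panel never affect the interaction. Given $C$, they are independent samples from $D_C$, independent of the at most $2m$ sets $A$ and $A\cap Q$ that occur. By Hoeffding's inequality, their frequencies on all these sets are accurate within $\eta/4$, except with probability $4me^{-u\eta^2/8}\le\tau/3$.

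Except with probability $\tau/3$, Lemma 10 also gives $D_C(A)\ge0.97$ throughout. When both events hold, the panel has a point in $A$, and its value has error at most $(\eta/2)/(0.97-\eta/4)\le\eta$. So the panel fails with probability at most $2\tau/3$.

*Rounds in which the panel matters.* Now consider the real experiment. Call a round *critical* for a point $x$ of the panel if, just before the coin toss, $x\in A$ and $Q(x)\ne b$. The coin is independent of this event. So the expected number of critical rounds for $x$, up to and including the first one with heads, is at most $m/\kappa$.

Suppose that the conclusions of Lemma 10 hold. In a critical round, the part of $A$ containing $x$ has at most half the mass of $A$. On heads, it cannot remain the live cell of $C$, so $x$ has no later critical round.

Moreover, before the panel fails, its value can differ from $b$ only in a round that is critical for one of its points. Indeed, a retained query cuts no live cell after the refinement, and any other query leaves $A$ unchanged.

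Lemma 10 fails with probability at most $\tau/(3m)$. Hence the expected number of rounds before failure in which the value differs from $b$ is at most
$$\frac{um}\kappa+m\cdot\frac\tau{3m}\le2u\kappa^2.$$

*Comparison.* Stop both experiments when the panel first fails, before that round's answer is released. Condition on all randomness except the Gaussian noise. Given the previous answers, the next answer is Gaussian with variance $\sigma^2$ in both experiments. The two means differ by at most $\mu$, and only when the panel's value differs from $b$.

By the chain rule, the Kullback–Leibler divergence of the real experiment from the reference experiment is at most $2u\kappa^2\cdot\mu^2/(2\sigma^2)$. By Pinsker's inequality and (1), their total variation distance is at most $\mu\kappa\sqrt u/\sigma\le\tau/3$. The panel therefore fails in the real experiment with probability at most $\tau$. ∎

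**Proof of Lemma 17.** Each of the following events has probability at least $0.99$.

1. The conclusions of Lemma 10 hold.
2. At most $100\kappa$ coins show heads, by Markov's inequality.
3. The first $101\kappa$ copies of Lemma 2 are accurate, when each is run with failure probability $1/(10100\kappa)$.
4. All noise variables have absolute value at most $\eta$, since $2me^{-\Lambda}\le0.01$.
5. Among the first $2h/\mu$ panels, those that fail have total weight at most $\eta$. Indeed, by Lemma 16 their expected weight is at most $2h\tau=\eta/100$.

Assume all five events. An anchor has $\lceil w_C/\mu\rceil\le2D(C)/\mu$ panels, and $\sum_CD(C)\le h$. So event 5 covers every panel.

Fewer than $\kappa$ queries cut more than $K'\kappa$ current atoms. Otherwise, after the $\kappa$-th such query, a list of at most $101\kappa$ queries would have more than $K'\kappa^2=K(101\kappa)^2$ atoms. So event 3 covers every copy of Lemma 2.

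After step 1, the query cuts at most $K'\kappa$ atoms. Each light set is a union of atoms, and each of these has mass at most $4\mu$. By (1), step 2 estimates the mass of $Q$ inside the light sets within $\eta+4\mu K'\kappa\le2\eta$.

The remaining mass of $Q$ is $\sum_AD(A)D_A(Q)$, where the sum is over the live cells. Their anchors satisfy $|w_C-D(A)|\le4\eta D(C)$ and $\sum_CD(C)\le1/0.97$. Replacing $D(A)$ by $w_C$ therefore costs at most $5\eta$. Replacing $D_A(Q)$ by the panel values costs at most $2\eta$ for the panels that have not failed, and at most $\eta$ for the others. Including the noise, the total error is at most $11\eta<\alpha$.

The tracker has rate $s=\tilde O(\kappa\alpha^{-6})$, and $h=\tilde O(1/\alpha)$. Lemma 8 simulates its draws from $\tilde O(\kappa\alpha^{-7})$ samples, with failure probability $0.01$. The copies of Lemma 2 have domains of size at most $K'\kappa^2$ and use $\tilde O(\kappa\alpha^{-2})$ samples in total. The overall failure probability is at most $0.06<1/3$. ∎
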